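# THE INFORMATION DISCLOSED BY LEARNING IN A STATIONARY LINEAR GAME

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, to leading order, how much the players of a linear game must disclose about their reaction coefficients in order to learn its rational expectations equilibrium. Characteristics are independent across players, with bounded densities on a compact set of nonsingular games, and all communication is public. The learning process is otherwise unrestricted. With $N$ players and scalar strategies, the least Shannon information disclosed by a process with mean error $\delta$ is $(N(N-1)/2+o(1))\log\log(1/\delta)$. The possible divisions of this burden are also characterized. Every player $i$ can simultaneously be held to $(\rho^i+o(1))\log\log(1/\delta)$ if and only if there are numbers $y_1,\dots,y_N$ with $\rho^i\ge\sum_{j\ne i}(\frac12+y_i-y_j)^+$ for all $i$. Both results are proved more generally for vector strategies.

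## 1. Introduction

Learning is offered as a foundation for rational expectations because agents do not know enough about one another to calculate an equilibrium. The argument is most persuasive if they can find the equilibrium without acquiring that knowledge. An equilibrium of $N$ agents consists of $N$ numbers, while their reactions to one another are described by $N(N-1)$ coefficients. Those coefficients are commercially sensitive, and they are what a sophisticated agent would need in order to manipulate his rivals. It is therefore important to know whether learning the equilibrium can be separated from learning the structure.

Jordan (1990) studied this question in a stationary linear game. He constructed a convergent process in which players may act on false characteristics. An observer who must be correct for every choice of the false characteristics can then infer only the equilibrium. Jordan noted the weakness of this guarantee: the disguise survives only on a null set, so it offers little protection against a Bayesian observer. Two questions remain.

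*Amount:* How much information about the reaction coefficients must be made public in order to locate the equilibrium to a given accuracy?

*Incidence:* Whose coefficients must be disclosed, and at what rate can one player's privacy be exchanged for another's?

The present paper answers both questions to leading order, for independent characteristics with bounded densities on a compact set of nonsingular games. Locating the equilibrium with mean error $\delta$ costs, on average over the reaction coefficients, $\frac12\log\log(1/\delta)$ nats per coefficient. This quantity grows very slowly, but no use of memory, randomization, coding or delay reduces it. The attainable divisions of the cost form an explicit polyhedron. Any one player can be exempted without raising the total, but no two can be exempted together. With scalar strategies, protecting the players in strict order of priority raises the total from order $N^2$ to order $N^3$.

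Earlier lower bounds concern restricted processes or different quantities. Saari and Simon (1978), Williams (1985), and Hart and Mas-Colell (2003) study the information needed by smooth adjustment dynamics. Abelson (1980) counts the real messages needed for exact computation, and Vempala, Wang and Woodruff (2020) count the bits needed to solve linear systems exactly. Tsitsiklis and Luo (1987) bound the communication needed for approximate optimization. Bounds up to constant factors cannot detect the effect studied here, since the equilibrium alone accounts for order $\log(1/\delta)$ bits.

The closest work in spirit is that of Kushilevitz (1992) and Bar-Yehuda, Chor, Kushilevitz and Orlitsky (1993), on what a protocol for a finite function reveals beyond its value. Haupt and Hitzig (2021) develop this theme in mechanism design. Hartline, Wang and Zhang (2026) show that a broad class of no-swap-regret learners must generate valuable information, but that information concerns correlated play. On the constructive side, Lai and Robbins (1979, 1981) showed that stochastic approximation accumulates Fisher information about a slope at a logarithmic rate. Their observation underlies the symmetric case of our upper bound. The lower bound and the frontier appear to be new.

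Section 2 describes the model. Section 3 constructs a family of forecasting processes, and Section 4 shows that no process improves on this family. Section 5 describes the resulting frontier and its bearing on Jordan's processes. Open problems are mentioned in Section 6. Throughout, players are assumed to follow the prescribed process. All proofs are in the appendix.

## 2. Equilibrium and Disclosure

There are $N\ge2$ players. Player $i$ chooses $s^i\in R^{d_i}$. Let $n=\sum_i d_i$, and let $P_i\subset\{1,\dots,n\}$ be the set of coordinates controlled by $i$. If he expects the profile $p$, his best response is

$$s^i=a^i+b^ip+\varepsilon^i. \tag{2.1}$$

Here $\varepsilon^i$ is a private shock with mean zero, and $b^i$ is a $d_i\times n$ matrix whose columns in $P_i$ vanish. Stack the $a^i$ into $a$ and the $b^i$ into $B$. Let $M=I-B$, with block rows $M^i$. The rational expectations equilibrium is

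$$\sigma^*=M^{-1}a. \tag{2.2}$$

Jordan's game is the case $d_i=1$. An example of the general case is a Cournot oligopoly of multiproduct firms with linear demand and quadratic costs. There $b^i$ compares the cross-price effects facing firm $i$ with the curvature of its own profit.

The following assumption is maintained throughout.

**The Prior:** The pairs $(a^i,b^i)$ are independent. Each has a bounded, compactly supported density in its free coordinates. If $D^i$ denotes the support of $b^i$, then $I-B$ is nonsingular for every $B\in D=\prod_iD^i$.

**Learning Processes:** Player $i$'s type consists of $(a^i,b^i)$ and all his private shocks and random draws. The $N$ types and a public random variable $\omega$ are mutually independent and take values in standard Borel spaces. The public record is $h_t=(\omega,s_1,\dots,s_t)$. A *process* makes each $s^i_t$ a measurable function of $i$'s type and $h_{t-1}$. A process with a terminal date $T$ is *$\delta$-accurate* if some estimate $\hat\sigma(h_T)$ satisfies

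$$E\|\hat\sigma-\sigma^*\|\le\delta. \tag{2.3}$$

The process and the date may depend on $\delta$ and on the prior. Strategies need not be best responses. Since they are real numbers, they can encode arbitrary public messages.

The *disclosure* of player $i$ is the mutual information $I(b^i;h_T)$, in nats. The equilibrium itself discloses only a bounded amount: $(\sigma^*,B)$ has a bounded, compactly supported density, so

$$I(B;\sigma^*)<\infty. \tag{2.4}$$

Write

$$L=\log(1/\delta),\qquad \Lambda=\log L,\qquad q=\sum_{i<j}d_id_j .$$

The number of reaction coefficients is $2q$. For $y\in R^n$, define

$$\phi^i(y)=\sum_{\alpha\in P_i}\ \sum_{\beta\notin P_i}\left(\tfrac12+y_\alpha-y_\beta\right)^+ . \tag{2.5}$$

Each $\phi^i$ is convex. Since $(\frac12+t)^++(\frac12-t)^+\ge1$,

$$\sum_i\phi^i(y)\ge q,\quad\text{with equality at }y=0. \tag{2.6}$$

All statements are for sufficiently small $\delta$. The letters $c$ and $C$ denote positive constants which do not depend on $\delta$, on $T$, or, in the lower bounds, on the process.

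## 3. A Discreet Forecasting Process

Suppose that the players respond to a public forecast $p_t$. Then

$$s_t-p_t=-M(p_t-\sigma^*)+\varepsilon_t. \tag{3.1}$$

To an observer who has learned $\sigma^*$, this is a regression with coefficient matrix $M$. Under the forecasting rule of Robbins and Monro (1951), the regressor has size $t^{-1/2}$, so its sum of squares through date $\delta^{-2}$ has order $L$. Each coefficient is measured to within $L^{-1/2}$, which is worth $\Lambda/2$ nats.

Now let coordinate $\alpha$ carry noise of size $w_\alpha$, proportional to $L^{-y_\alpha}$. In suitable coordinates, coefficient $(\alpha,\beta)$ is then measured to within $L^{-1/2}w_\alpha/w_\beta$. A noisy player hides his own reactions and provokes those of the others. This suggests formula (2.5). To realize it, the players must find the suitable coordinates without disclosing more than the formula allows.

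For a public matrix $A$ with block columns $A_1,\dots,A_N$, let $\Gamma(A)$ be the matrix with block rows $(M^iA_i)^{-1}M^iA$. Its diagonal blocks are identity matrices, and each player can compute his own rows.

**Weighted Forecasting:** Fix $y\in R^n$. Let $K=e^{\sqrt\Lambda}$, or $K=1$ if $y=0$. Put

$$\ell_\alpha=\big\lfloor\sqrt\Lambda\,(\max_\beta y_\beta-y_\alpha)\big\rfloor,\qquad H=\max_\alpha\ell_\alpha,\qquad w_\alpha=K^{\ell_\alpha},\qquad W=\operatorname{diag}(w).$$

For $0\le r\le H$, put

$$\epsilon_r=4^{r-H-1}K^{-2},\qquad \pi^r_{\alpha\beta}=\min\{1,\ K^{\min(\ell_\alpha,r)-\min(\ell_\beta,r)}\}.$$

*Preparation.* In round 0, each player announces the point nearest to $b^i$ in a minimal $c\epsilon_0$-net of $D^i$, where $c$ is a small constant. If these points form $\hat B$, set $A=(I-\hat B)^{-1}$.

In round $r=1,\dots,H$, player $i$ announces each entry $\Gamma(A)_{\alpha\beta}$ with $\alpha\in P_i$, $\beta\notin P_i$ and $\ell_\alpha<r\le\ell_\beta$, rounded toward zero to a multiple of $\epsilon_{r-1}\pi^r_{\alpha\beta}/n$. Let $\hat X$ contain the announced numbers, with zeros elsewhere. Replace $A$ by $A(I-\hat X)$.

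*Forecasting.* Restart the clock, retaining the preparation in the record. Set $p_1=0$, and let

$$s^i_t=p^i_t+(M^iA_i)^{-1}(a^i+b^ip_t-p^i_t)+(W\zeta_t)^i, \tag{3.2}$$

$$p_{t+1}=p_t+t^{-1}A(s_t-p_t). \tag{3.3}$$

The $\zeta^i_t$ are private standard normal vectors, independent of each other and of the characteristics.

**Theorem 3.1:** For each $y$, Weighted Forecasting is well defined and is $\delta$-accurate at some date $T\le\delta^{-2}L^C$, with

$$I(b^i;\,h_T,\sigma^*,b^{-i})\le\Lambda\phi^i(y)+C\sqrt\Lambda\quad\text{for all }i. \tag{3.4}$$

Here $C$ may depend on $y$. If $y=0$, the process does not depend on $\delta$, one may take $T\le C\delta^{-2}$, and the remainder in (3.4) is at most $C$.

The bound holds even against an observer who is told the exact equilibrium and the characteristics of all the other players. If $y=0$ and the shocks are independent standard normal vectors, they can serve as the $\zeta^i_t$, so no artificial noise is needed.

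## 4. A Lower Bound for All Processes

The regression argument does not apply to a general process. Players might suppress their shocks, communicate in code, or announce the low-order digits of a number before the high-order digits. The following lemma shows that a process which discloses little must nevertheless pay the cost associated with some vector $y$.

**Lemma 4.1:** Fix $C_0$. Suppose that a process and an estimate $\hat\sigma(h_T)$ satisfy

$$P(\|\hat\sigma-\sigma^*\|>\delta)\le\gamma\qquad\text{and}\qquad I(B;\,h_T,\sigma^*)\le C_0\Lambda .$$

Then there is $y\in R^n$ such that, for all $i$,

$$I(b^i;h_T)\ge(1-2\gamma-C/\Lambda)\,\Lambda\phi^i(y)-C\log\Lambda. \tag{4.1}$$

The constant $C$, and the required smallness of $\delta$, depend only on $C_0$, the sets $D^i$, and bounds on the prior densities and on $\|a\|$.

**Theorem 4.2:** For every $C_0$ there is a $C$ with the following property. If a process is $\delta$-accurate and $\sum_iI(b^i;h_T)\le C_0\Lambda$, then for some $y\in R^n$,

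$$I(b^i;h_T)\ge\Lambda\phi^i(y)-C\log\Lambda\quad\text{for all }i. \tag{4.2}$$

In particular, every $\delta$-accurate process satisfies $I(B;h_T)\ge q\Lambda-C\log\Lambda$.

The proof of the lemma can be described informally as follows. Public communication leaves the players' characteristics independent in the eyes of an observer. If little is disclosed about $B$, no player's intercept can be pinned down much more precisely than another's. The process must therefore pass through about $L/\Lambda^2$ stages, at each of which all the intercepts are uncertain on roughly the same scale.

At one of these stages, the next digits of $\sigma^*$ carry only about $1/L$ nats concerning $B$. The local distribution of $\sigma^*$ is then almost the same for all plausible $B$. Yet for each $B$, the components $M^i\sigma^*=a^i$ are independent. One distribution can have nearly independent components in two coordinate systems only if the shear between those systems is small relative to its own scales. This is a quantitative relative of the Darmois–Skitovich theorem (see Kagan, Linnik and Rao (1973)). The plausible values of $B$ must therefore already lie in a small set. The scales of the distribution determine the shape of that set, and they supply the vector $y$.

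## 5. The Disclosure Frontier

Call $\rho\in R^N$ *attainable* if there are $\delta$-accurate processes with $\limsup_{\delta\to0}I(b^i;h_T)/\Lambda\le\rho^i$ for every $i$.

**Theorem 5.1:** A vector $\rho$ is attainable if and only if there is $y\in R^n$ with $\rho^i\ge\phi^i(y)$ for all $i$. Moreover, with infima taken over $\delta$-accurate processes,

$$\inf I(B;h_T)=q\log\log(1/\delta)+O(\log\Lambda), \tag{5.1}$$

$$\inf I(a,B;h_T)=n\log(1/\delta)+q\log\log(1/\delta)+O(\log\Lambda). \tag{5.2}$$

The frontier is the same for all priors allowed in Section 2. Equation (5.2) gives the first two terms of the information cost of solving a linear system by public discussion. The first term describes the solution, and the second is the cost of finding it.

Consider scalar strategies. Equal treatment gives each player the rate $(N-1)/2$. Setting $y_N=-\frac12$ and the other coordinates to zero gives player $N$ the rate zero and each of the others $N/2$, so the total is unchanged. A second exemption is impossible, because $\phi^i+\phi^j\ge1$ for every pair.

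One might guess that each pair can divide its unit of disclosure as it pleases. This is false, since the divisions must derive from a single vector $y$. Suppose that we minimize $\rho^N$ first, then $\rho^{N-1}$, and so on. The first step forces $y_i\ge y_N+\frac12$ for all $i<N$. The second forces equality for $i=N-1$, together with $y_i\ge y_{N-1}+\frac12$ for $i<N-1$. Continuing, we obtain

$$\rho^{N-m}=\frac{m(m+3)}4,\qquad \sum_i\rho^i=\frac{N(N-1)(N+4)}{12}. \tag{5.3}$$

With three players, $(\frac52,1,0)$ is attainable but $(2,1,0)$ is not.

The last result applies to a fixed process whose rate of convergence is known only almost surely.

**Theorem 5.2:** Suppose that for some $c>0$ the average strategy profile satisfies $\|\bar s_t-\sigma^*\|=O(t^{-c})$ with probability one. Then

$$\liminf_{t\to\infty}\frac{I(B;h_t\mid\sigma^*)}{\log\log t}\ge q .$$

Jordan's decentralized and mimicking processes eventually pass his convergence test forever, so they satisfy the hypothesis with $c=1/3$. This is so whether the false characteristics are fixed or drawn privately. Under the prior of Section 2, these processes therefore disclose an unbounded amount beyond the equilibrium. There is no conflict with Jordan's nonrevelation theorem, whose observer is allowed no exceptional null set of environments.

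## 6. Open Problems

*The Remainder:* The bounds in (5.1) differ by a term of order $\log\log\log(1/\delta)$. It is natural to ask whether the true remainder is bounded.

*Finite Messages:* Equation (5.2) is also a lower bound on the entropy of any discrete conversation which locates the equilibrium. Weighted Forecasting uses real messages, and we do not know whether a discrete conversation can attain the second term.

*Correlation:* The proof depends on independent types and public communication. Shared secrets allow players to encrypt their messages. The frontier under weak correlation is unknown.

*Incentive Compatibility:* A player who adds noise shifts disclosure onto his rivals. It would be interesting to know which points of the frontier survive when the players choose their noise strategically.

*Nonlinear Models:* The natural conjecture is that the same law governs information about the Jacobian at a regular equilibrium. The proof given here uses linearity.

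## Appendix

This appendix proves the results of Sections 3–5. Write $x=\sigma^*$ and $\theta^i=(a^i,b^i)$. Three preliminary facts will be used.

*Product posteriors.* Order the moves as $s^1_1,\dots,s^N_1,s^1_2,\dots$, and let $\mathcal F_m$ be generated by $\omega$ and the first $m$ moves. Given $\mathcal F_{m-1}$, move $m$ is a function of one player's type. By induction, the types are independent given $\mathcal F_m$, and only the mover's posterior changes. This is the rectangle property of communication protocols. It also holds at stopping times. In particular, $I(B;h_T)=\sum_iI(b^i;h_T)$.

*Divergences.* Let $\lambda^i$ be the uniform distribution on $D^i$, and let $\lambda=\bigotimes_i\lambda^i$. Let $J(\mathcal G)$ be the expected Kullback–Leibler divergence from $\lambda$ of the law of $B$ given $\mathcal G$. Define $J^i(\mathcal G)$ in the same way for $b^i$. These differ from $I(B;\mathcal G)$ and $I(b^i;\mathcal G)$ by constants.

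If the set $S$ and the number $\pi\in(0,1]$ are $\mathcal G$-measurable and $\lambda^i(S)\le\pi$, then

$$E\big[1\{b^i\in S\}\log(1/\pi)\big]\le J^i(\mathcal G)+\log2. \tag{A.1}$$

This follows from $\int f\,dP\le KL(P\|\lambda^i)+\log\int e^f d\lambda^i$ with $f=1_S\log(1/\pi)$.

*Relative slopes.* Fix $B\in D$, and let $V_1,\dots,V_N$ be the block columns of $M^{-1}$. For $\hat b\in D^i$, with corresponding block row $\hat M^i$, put

$$G_j(\hat b)=(\hat M^iV_i)^{-1}\hat M^iV_j,\qquad j\ne i. \tag{A.2}$$

Replacing $M^i$ by $\hat M^i$ leaves $M$ nonsingular. By compactness, $\hat M^iV_i$, its inverse, and $G=(G_j)_{j\ne i}$ are uniformly bounded. Moreover,

$$M^i+\sum_{j\ne i}G_jM^j=(\hat M^iV_i)^{-1}\hat M^i ,$$

and the columns of this matrix in $P_i$ form $(\hat M^iV_i)^{-1}$. Thus $\hat b$ is a uniformly Lipschitz function of $G$. Consequently, when $\hat b$ has law $\lambda^i$, the matrix $G$ has density at most $C$.

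### Proof of Theorem 3.1

*Preparation.* Define $\|X\|_r=n\max_{\alpha,\beta}|X_{\alpha\beta}|/\pi^r_{\alpha\beta}$. This norm dominates the operator norm. It is submultiplicative because $\pi^r_{\alpha\gamma}\pi^r_{\gamma\beta}\le\pi^r_{\alpha\beta}$. We claim that after round $r$,

$$\|\Gamma(A)-I\|_r\le\epsilon_r. \tag{A.3}$$

This holds for $r=0$ if $c$ is small. At the start of round $r$, let $X=\Gamma(A)-I$. The number $\pi^r_{\alpha\beta}$ equals $\pi^{r-1}_{\alpha\beta}/K$ if $\ell_\alpha<r\le\ell_\beta$, and equals $\pi^{r-1}_{\alpha\beta}$ otherwise. Hence

$$\|X\|_r,\ \|\hat X\|_r\le K\epsilon_{r-1},\qquad \|X-\hat X\|_r\le\epsilon_{r-1},$$

and each announcement has at most $2K+1$ possible values.

Write $(I+X)(I-\hat X)=I+Z$. Then $\|Z\|_r\le\epsilon_{r-1}+K^2\epsilon_{r-1}^2\le2\epsilon_{r-1}$. If $Z_d$ is the block diagonal part of $Z$, the new value of $\Gamma(A)-I$ is $(I+Z_d)^{-1}(Z-Z_d)$. Its norm is at most $4\epsilon_{r-1}=\epsilon_r$. This proves (A.3) and the existence of the required inverses. The norms of the successive matrices $\hat X$ sum to at most $1/12$, so $A$ and $A^{-1}$ remain bounded.

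Given $b^{-i}$, the record of the preparation is determined by player $i$'s announcements. The logarithm of their number of possible values is at most

$$C\log(1/\epsilon_0)+\sum(\ell_\beta-\ell_\alpha)^+\log(2K+1)\le\Lambda\sum(y_\alpha-y_\beta)^++C\sqrt\Lambda. \tag{A.4}$$

Here and in (A.6), the sums run over $\alpha\in P_i$ and $\beta\notin P_i$.

*Forecasting.* Put $F=W^{-1}(\Gamma(A)-I)W$ and $z_t=W^{-1}A^{-1}(p_t-x)$. By (A.3),

$$|F_{\alpha\beta}|\le\min\{1,w_\beta/w_\alpha\}/(4n),$$

so $\|F\|\le1/4$. Equations (3.2) and (3.3) become

$$W^{-1}(s_t-p_t)=-(I+F)z_t+\zeta_t=t(z_{t+1}-z_t). \tag{A.5}$$

Therefore

$$E\|z_{t+1}\|^2\le\Big(1-\frac3{4t}\Big)^2E\|z_t\|^2+\frac n{t^2}.$$

Since $\|z_1\|\le C$, induction gives $E\|z_t\|^2\le C/t$. The estimate $p_{T+1}$ is thus $\delta$-accurate for $T=\lceil C\delta^{-2}\max_\alpha w_\alpha^2\rceil$, and $\log T\le CL$.

Condition on $x$, $b^{-i}$ and the preparation. The law of the remaining record depends on $b^i$ only through player $i$'s rows of $F$. Round these toward zero to multiples of $L^{-1/2}$. The diagonal blocks of $F$ vanish, so the logarithm of the number of possible rounded values is at most

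$$\sum\log\big(1+2\sqrt L\min\{1,w_\beta/w_\alpha\}\big)\le\Lambda\sum\big(\tfrac12-(y_\beta-y_\alpha)^+\big)^++C\sqrt\Lambda. \tag{A.6}$$

Given the rounded rows, the further information in the record is at most the expected divergence of its true law from the law obtained by using those rows in (A.5). By the chain rule for normal observations, this is at most $CL^{-1}\sum_{t\le T}E\|z_t\|^2\le C$.

Finally, $I(b^i;x,b^{-i})\le I(B;x)\le C$. Add these bounds and use $t^++(\frac12-(-t)^+)^+=(\frac12+t)^+$ to obtain (3.4). If $y=0$, then $H=0$ and $K=1$, and all the remainders are bounded. ∎

### Two lemmas for the lower bound

Let $\mu=\bigotimes_i\mu^i$ be a product distribution of characteristics with $B\in D$. Let $J_\mu$ denote $J(x)$ computed under $\mu$. Define the concentration function

$$\kappa^i(s)=E_\mu\ \sup_{\|u\|=1,\ t\in R}\ \mu^i\big(|u\cdot a^i-t|<s\ \big|\ b^i\big).$$

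It depends only on $\mu^i$ and is nondecreasing in $s$. The supremum may be taken over a countable dense set. From now on, $R$ without a dimension, when used as a number, denotes a large scale factor.

**Lemma A.1:** Let $R$ be sufficiently large, and put $\epsilon(\mu)=C(J_\mu+1)/\log R$. For $i\ne j$ and $s>0$,

$$\kappa^i(s)\,\big(1-\kappa^j(Rs)\big)\le\epsilon(\mu), \tag{A.7}$$

$$P\big(\|x-x^{(j)}\|\ge Rs\big)\le1-\kappa^i(s)+\epsilon(\mu), \tag{A.8}$$

where $x^{(j)}$ is the equilibrium after $\theta^j$ is redrawn independently from $\mu^j$.

**Proof:** Fix measurable functions $u(b)$ and $t(b)$, with $\|u(b)\|=1$, and let

$$\Theta=\{\theta^i:|u(b^i)\cdot a^i-t(b^i)|<s\}.$$

The supremum of $\mu^i(\Theta)$ over such choices is $\kappa^i(s)$. For a profile $z$, let

$$S(z)=\{\hat b\in D^i:|u(\hat b)\cdot\hat M^iz-t(\hat b)|<s\}.$$

Call $z$ *heavy* if $\lambda^i(S(z))>R^{-1/2}$. If $\theta^i\in\Theta$, then $b^i\in S(x)$. Hence (A.1) gives

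$$\mu(\theta^i\in\Theta,\ x\text{ not heavy})\le C(J_\mu+1)/\log R. \tag{A.9}$$

Heavy points are scarce. Fix $B$ and $x$. For each $\hat b$, the vectors $v$ with $\hat b\in S(x+V_iv)$ form a slab of width at most $Cs$ in dimension $d_i$. By Fubini's theorem and Markov's inequality, for every $r>0$,

$$\operatorname{vol}\{v:\|v\|\le r,\ x+V_iv\text{ heavy}\}\le CR^{1/2}s\,r^{d_i-1}. \tag{A.10}$$

Draw $\theta$ from $\mu$. Obtain $\tilde\theta$ by replacing $\theta^j$ with $\tilde\theta^j$, where $(\theta^j,\tilde\theta^j)$ is any coupling of $\mu^j$ with itself that is independent of the other players. Its equilibrium has the form $\tilde x=x+V_j\Delta$, because the other players' equations are unchanged.

Next, given $(\theta,\tilde\theta)$, draw $\hat\theta^i=(\hat a,\hat b)$ from the $\mu$-conditional law of player $i$'s characteristics given equilibrium $\tilde x$ and the other characteristics $\tilde\theta^{-i}$. This construction has three properties.

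1. $\hat\theta^i$ has law $\mu^i$ and is independent of $(\theta^{-i},\tilde\theta^j)$. Indeed, given those variables, we have merely redrawn $\theta^i$ conditionally on a function of itself.
2. $\hat M^i\tilde x=\hat a$.
3. The expected divergence from $\lambda^i$ of the law of $\hat b$ given $(\theta,\tilde\theta)$ is at most $J_\mu$. This follows from the chain rule, since $\tilde x$ and $\tilde b^{-i}$ determine $\tilde\theta^{-i}$.

By the second property, the equilibrium of $(\hat\theta^i,\theta^{-i})$ is

$$\hat x=x+V_i\,G_j(\hat b)\Delta .$$

If $\hat b$ had law $\lambda^i$, the vector $G_j(\hat b)\Delta$ would have norm at most $C\|\Delta\|$ and density at most $C\|\Delta\|^{-d_i}$. By (A.10), when $\|\Delta\|\ge cRs$, the values of $\hat b$ which make $\hat x$ heavy have $\lambda^i$-measure at most $CR^{-1/2}$. The third property and (A.1) now give

$$P(\hat x\text{ heavy},\ \|\Delta\|\ge cRs)\le C(J_\mu+1)/\log R .$$

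By the first property, (A.9) applies to $(\hat\theta^i,\theta^{-i})$. Thus

$$P(\hat\theta^i\in\Theta,\ \|\Delta\|\ge cRs)\le\epsilon(\mu). \tag{A.11}$$

Here we take $c\le1$ small enough that $\|\Delta\|\ge c\|x-\tilde x\|$ always holds.

For (A.7), keep $\tilde b^j=b^j$ and redraw $a^j$ independently given $b^j$. Then $\Delta=\tilde a^j-a^j$ is independent of $\hat\theta^i$, and $P(\|\Delta\|<Rs)\le\kappa^j(Rs)$. For (A.8), take $\tilde\theta^j$ independent of $\theta^j$, and add $P(\hat\theta^i\notin\Theta)$ to (A.11). In both cases, optimize over $\Theta$. ∎

The next lemma assigns scales to a distribution without using moments. Its proof is the maximal determinant argument used to construct Auerbach bases.

**Lemma A.2:** Let $\Delta$ be a bounded random vector of dimension $d\le n$. Suppose that $P(|u\cdot\Delta|<r)<1/2$ for every unit vector $u$, where $r>0$. Then there is a symmetric positive definite matrix $U$, with $\|U\|\le\sqrt n/r$, such that

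$$P(\|U\Delta\|\le\sqrt n)\ge\frac12,\qquad P\Big(|v\cdot U\Delta|\ge\frac1{2\sqrt n}\Big)\ge\frac1{2n}\quad\text{for all unit }v. \tag{A.12}$$

It can be chosen as a measurable function of the law of $\Delta$.

**Proof:** Let $w(u)$ be the least number with $P(|u\cdot\Delta|>w(u))\le1/(2d)$. Then $w(u)\ge r\|u\|$ and $P(|u\cdot\Delta|\ge w(u))\ge1/(2d)$.

Among the vectors $u/w(u)$ with $u$ rational and nonzero, choose $d$ whose absolute determinant exceeds half its supremum. The first such choice in a fixed enumeration is measurable. Let these vectors be the rows of $U$. The norm bound is immediate, and a union bound gives the first inequality in (A.12).

If $u=U^\top v$ is rational and nonzero, replacing row $\alpha$ by $u/w(u)$ multiplies the determinant by $v_\alpha/w(u)$. Hence $w(u)\ge\|v\|/(2\sqrt d)$, and

$$P\big(|v\cdot U\Delta|\ge\|v\|/(2\sqrt d)\big)\ge1/(2d).$$

This condition is closed in $v$, so it holds for all $v$. Finally, replace $U$ by $(U^\top U)^{1/2}$, which differs from it by an orthogonal factor on the left. ∎

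### Proof of Lemma 4.1

We may assume that $1-2\gamma-C/\Lambda>0$. By hypothesis, $J(h_T,x)\le C\Lambda$. Put

$$R=\lceil e^{\Lambda^2}\rceil,\qquad k^*=\lfloor L/(10\log R)\rfloor,\qquad s_k=R^{-9k-6},\qquad \eta=\Lambda^3L^{-1/2}.$$

In this proof $s_k$ denotes a scale. Note that $1/R\le\eta$. Let $Q_k$ be the cube containing $x$ in the standard grid of side $R^{-9k}$. These grids are nested.

*Step 1: Choice of a stage.* For $0\le k<k^*$, let $\tau_k$ be the first move after which the posterior satisfies $\max_i\kappa^i(s_k)\ge1/2$. If this threshold is never reached, let $\tau_k$ be the last move. These stopping times are nondecreasing in $k$.

Before any move, $\kappa^i(s_k)\le Cs_k<1/2$. On the other hand, $\|\hat\sigma-x\|\le\delta$ implies $\|a^i-M^i\hat\sigma\|\le C\delta<s_k$. So the threshold is reached whenever $P(\|\hat\sigma-x\|\le\delta\mid h_T)\ge1/2$, and hence with probability at least $1-2\gamma$.

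We have

$$I(B;Q_{k+1}\mid\mathcal F_{\tau_k},Q_k)=J(\mathcal F_{\tau_k},Q_{k+1})-J(\mathcal F_{\tau_k},Q_k).$$

Since $J$ is nonnegative and monotone, these differences sum to at most $J(h_T,x)$. We can therefore fix a nonrandom $k$ with

$$I(B;Q_{k+1}\mid\mathcal F_{\tau_k},Q_k)\le C\Lambda^3/L. \tag{A.13}$$

Write $\tau=\tau_k$ and $s=s_k$, and let $\mu$ be the posterior at $\tau$. The *coarse* cubes, of level $k$, have side $R^6s$. The *fine* cubes, of level $k+1$, have side $R^{-3}s$.

*Step 2: All players have comparable scales.* Put $\epsilon=\epsilon(\mu)$. Since $EJ_\mu=J(\mathcal F_\tau,x)\le C\Lambda$, we have $E\epsilon\le C/\Lambda$.

Suppose that the threshold has been reached. Only the mover's posterior has just changed. Thus the mover $i$ has $\kappa^i(s)\ge1/2$, while every $j\ne i$ has $\kappa^j(s)<1/2$. If $\epsilon\le1/4$, four applications of (A.7) show successively that

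$$1-\kappa^j(Rs),\qquad 1-\kappa^i(R^2s),\qquad \kappa^i(s/R),\qquad \kappa^j(s/R^2)$$

are at most $2\epsilon$. Whatever the value of $\epsilon$, it follows that

$$\kappa^l(R^2s)\ge1-4\epsilon,\qquad \kappa^l(R^{-2}s)\le4\epsilon\qquad\text{for every player }l. \tag{A.14}$$

Let $p$ be the equilibrium of an independent draw from $\mu$. Replacing the players one at a time and applying (A.8) at scale $R^2s$ gives

$$P(\|x-p\|\ge NR^3s\mid\mathcal F_\tau)\le5N\epsilon. \tag{A.15}$$

*Step 3: Typical slopes.* Let $Q$ be the coarse cube containing $p$. Let $\mathcal E_0$ be the event that the threshold has been reached and $p$ is farther than $R^{11/2}s$ from the boundary of $Q$. Unconditionally, $p$ has the prior law of $x$, whose density is bounded and compactly supported. Hence $P(\mathcal E_0)\ge1-2\gamma-CR^{-1/2}$.

Let $\nu_B$ be the law of $M^{-1}a$ when the $a^l$ are drawn independently from $\mu^l(\cdot\mid b^l)$. This is the law of $x$ given $(\mathcal F_\tau,B)$. Let $\bar\nu$ be the law of $x$ given $\mathcal F_\tau$. Given $(\mathcal F_\tau,p)$, call $B$ *typical* if:

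(a) $\nu_B(\|x-p\|\ge NR^3s)\le2^{-N-2}/n$;

(b) $\sup_{u,t}\mu^l(|u\cdot a^l-t|<R^{-2}s\mid b^l)<1/2$ for every $l$, the supremum being over unit $u$ and real $t$;

(c) the distributions of the fine cube under $\nu_B(\cdot\mid Q)$ and $\bar\nu(\cdot\mid Q)$ are within $\eta$ in total variation.

By (A.14), (A.15) and Markov's inequality, the probability that $\mathcal E_0$ occurs and (a) or (b) fails is at most $C/\Lambda$.

For any coarse cube $Q'$, let $d(B,Q')$ be the distance in (c) with $Q'$ in place of $Q$. Pinsker's inequality and (A.13) give

$$E\sum_{Q'}\nu_B(Q')\,d(B,Q')\le C\Lambda^{3/2}L^{-1/2}.$$

On $\mathcal E_0$, condition (a) implies $\nu_B(Q)\ge1/2$. Another application of Markov's inequality yields

$$P(\mathcal E_0,\ B\text{ not typical})\le C/\Lambda .$$

Draw a reference matrix $B_0$ from the posterior, independently of $p$ and of the true characteristics. Let $B_i$ be $B_0$ with block row $i$ replaced by the true $b^i$. Because $\mu$ is a product, each of $B_0,B_1,\dots,B_N$ has the posterior law given $(\mathcal F_\tau,p)$. Let $\mathcal E$ be the event that $\mathcal E_0$ occurs and all these matrices are typical. Then

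$$P(\mathcal E)\ge1-2\gamma-C/\Lambda. \tag{A.16}$$

Whenever $B_0$ satisfies (b), apply Lemma A.2 to the difference of two independent draws from $\mu^l(\cdot\mid b^l_0)$. This gives matrices $U_l$, determined by $(\mathcal F_\tau,B_0)$, with $\|U_l\|\le CR^2/s$.

*Step 4: The shear is small.* Define $M$ and $G_l=G_l(b^i)$ using the reference matrix $B_0$. We claim that on $\mathcal E$,

$$\|U_iG_lU_l^{-1}\|\le C\eta\quad\text{for all }l\ne i. \tag{A.17}$$

Fix $i$, and write $\nu=\nu_{B_0}$ and $\nu'=\nu_{B_i}$. Regard

$$r^l=M^l(x-p),\qquad r'=r^i+\sum_{l\ne i}G_lr^l$$

as functions of $x$. Under $\nu$, the vectors $r^1,\dots,r^N$ are independent. Under $\nu'$, the same is true with $r'$ in place of $r^i$, because by (A.2) $r'$ is then a fixed affine function of $a^i$.

Let $j\ne i$ maximize the norm in (A.17), and call the maximum $g$. Choose unit vectors $u,v$ with $u^\top U_iG_jU_j^{-1}=gv^\top$. For two points $x,\tilde x$, put $z^l=U_l(r^l-\tilde r^l)$ and $Z=v\cdot z^j$. Then

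$$u\cdot U_i(r'-\tilde r')=gZ+Y,\qquad\text{where}\quad Y=u\cdot z^i+\sum_{l\ne i,j}u\cdot U_iG_lU_l^{-1}z^l .$$

We test for dependence with the function

$$\Psi(x,\tilde x)=\tanh(Z)\,\tanh\Big(\frac{gZ+Y}{1+g}\Big).$$

It is bounded by one and has Lipschitz constant at most $CR^2/s$.

To localize it, let $f(r)=\min\{1,(2-\|r\|)^+\}$, and put

$$\chi(x)=f\Big(\frac{r^i}{R^5s}\Big)\prod_{l\ne i}f\Big(\frac{r^l}{R^4s}\Big).$$

Define $\chi'$ in the same way, with $r'$ in place of $r^i$. Both functions vanish beyond distance $CR^5s$ from $p$, so they are supported in $Q$. Also $|\chi-\chi'|\le C/R$, and $\chi=1$ within distance $NR^3s$ of $p$.

Under $\nu'\otimes\nu'$, exchange $r^j$ with $\tilde r^j$, holding fixed $r'$, $\tilde r'$ and the coordinates of players other than $i$ and $j$. This preserves the measure and the product $\chi'(x)\chi'(\tilde x)$, and it reverses the sign of $\Psi$. Hence

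$$\iint\Psi\,\chi'(x)\chi'(\tilde x)\,d\nu'd\nu'=0 .$$

The same holds with $\nu'(\cdot\mid Q)$ in place of $\nu'$. Replacing $\chi'$ by $\chi$ changes that integral by at most $C/R$. The resulting integrand varies by at most $C/R$ on each product of fine cubes. By (c), replacing $\nu'(\cdot\mid Q)$ by $\nu(\cdot\mid Q)$ therefore changes it by at most $C(\eta+1/R)$. Multiplying by $\nu(Q)^2\le1$, we obtain

$$\Big|\iint\Psi\,\chi(x)\chi(\tilde x)\,d\nu\,d\nu\Big|\le C\eta. \tag{A.18}$$

Under $\nu\otimes\nu$, exchange $r^j$ with $\tilde r^j$, this time holding all the other $r^l$ and $\tilde r^l$ fixed. This preserves the measure, the product $\chi(x)\chi(\tilde x)$, and $Y$, and it reverses the sign of $Z$. Thus $\Psi$ may be replaced in (A.18) by

$$\frac12\tanh(Z)\Big[\tanh\Big(\frac{Y+gZ}{1+g}\Big)-\tanh\Big(\frac{Y-gZ}{1+g}\Big)\Big], \tag{A.19}$$

which is nonnegative everywhere.

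By (A.12) and independence, with probability at least $2^{-N}/n$ we have $|Z|\ge1/(2\sqrt n)$ and $\|z^l\|\le\sqrt n$ for all $l\ne j$. By (a), at least $2^{-N-1}/n$ of this probability remains when we also require $\chi(x)\chi(\tilde x)=1$. On that event $|Y|\le C(1+g)$, so (A.19) is at least $cg/(1+g)$. Hence $g/(1+g)\le C\eta$. Since $\eta\to0$, this proves (A.17).

*Step 5: Counting the information.* Let $\mathcal G$ be generated by $\mathcal F_\tau$ and $B_0$. The reference matrix is conditionally independent of the truth, so $J^i(\mathcal G)=J^i(\mathcal F_\tau)\le J^i(h_T)$.

Let $S^i$ be the set of values of $b^i$ in $D^i$ satisfying (A.17), taken to be empty if $B_0$ fails (b). This set is $\mathcal G$-measurable. Write the ordered eigenvalues of $U_l$ as $e^{\Lambda\xi_\alpha}$, $\alpha\in P_l$. In orthonormal eigenbases of these matrices, membership in $S^i$ implies

$$|G_{\alpha\beta}|\le C\min\{1,\ \eta\,e^{\Lambda(\xi_\beta-\xi_\alpha)}\},\qquad \alpha\in P_i,\ \beta\notin P_i .$$

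Under $\lambda^i$ the density of $G$ is bounded, and $\log(1/\eta)=\Lambda/2-3\log\Lambda$. Therefore

$$\lambda^i(S^i)\le\min\{1,\ \exp(-\Lambda\phi^i(\xi)+C\log\Lambda)\}.$$

Since $b^i\in S^i$ on $\mathcal E$, inequality (A.1) gives

$$J^i(h_T)\ge\Lambda\,E[1_{\mathcal E}\,\phi^i(\xi)]-C\log\Lambda .$$

The intercepts are bounded, so (A.12) bounds the eigenvalues of the $U_l$ away from zero. They are also at most $CR^2/s$. Thus $y=E[\xi\mid\mathcal E]$ is finite. Jensen's inequality and (A.16) give (4.1), with the same $y$ for all players. ∎

### Proof of Theorem 4.2

The hypothesis bounds the information in $h_T$, whereas Lemma 4.1 needs a bound for $(h_T,x)$. We obtain one by blurring the intercepts.

Give each player an independent private vector $\zeta^i$, uniform on a unit cube, which the process does not use. Regard $(a^i+\delta\zeta^i,b^i)$ as his characteristics, retaining $a^i$ as part of his type. The new prior satisfies the assumption of Section 2, with the same sets $D^i$ and with bounds uniform in $\delta$. Its equilibrium is $x^*=x+\delta M^{-1}\zeta$.

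Since $E\|x^*-\hat\sigma\|\le C\delta$, the differential entropy of $x^*$ given $h_T$ is at most $n\log\delta+C$. Given $(h_T,a,B)$, it is at least $n\log\delta-C$. Hence $I(B;x^*\mid h_T)\le C$, and

$$I(B;h_T,x^*)\le\sum_iI(b^i;h_T)+C\le C_0\Lambda+C .$$

Apply Lemma 4.1 to the new prior, with accuracy $\sqrt\delta$ and $\gamma=C\sqrt\delta$. This changes $\Lambda$ by only $\log2$. Inequality (4.1) and the hypothesis first show that $\phi^i(y)\le C$, and then give (4.2).

For the final assertion, there is nothing to prove if $I(B;h_T)>q\Lambda$. Otherwise take $C_0=q$, sum (4.2) over $i$, and use (2.6). ∎

### Proof of Theorem 5.1

The set $\mathcal R=\{\rho:\rho\ge\phi(y)\text{ for some }y\}$ is the projection of a polyhedron, so it is closed. Its points are attainable by Theorem 3.1. Conversely, if $\rho$ is attainable, Theorem 4.2 shows that $\rho+(\epsilon,\dots,\epsilon)\in\mathcal R$ for every $\epsilon>0$. Hence $\rho\in\mathcal R$.

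Equation (5.1) follows from Theorem 4.2 and the case $y=0$ of Theorem 3.1.

For the upper bound in (5.2), use that same process. Its preparation depends only on $B$. Rounding $a$ to mesh $T^{-1/2}$ and using the normal divergence bound as in the proof of Theorem 3.1 gives

$$I(a;h_T\mid B)\le\frac n2\log T+C\le nL+C .$$

Add $I(B;h_T)\le q\Lambda+C$.

For the lower bound, $(a,B)$ and $(x,B)$ determine each other, so

$$I(a,B;h_T)=I(x;h_T)+I(B;h_T\mid x).$$

The first term is at least $nL-C$, because (2.3) bounds the conditional differential entropy of $x$ by $n\log\delta+C$. The second is at least $I(B;h_T)-I(B;x)$. Apply (2.4) and Theorem 4.2. ∎

### Proof of Theorem 5.2

Take $\hat\sigma=\bar s_t$ and $\delta=t^{-c/2}$. Then $\gamma=P(\|\bar s_t-x\|>\delta)\to0$ and $\Lambda=\log\log t+O(1)$.

It suffices to consider dates at which $I(B;h_t\mid x)\le q\Lambda$. At those dates Lemma 4.1 applies, by (2.4). Summing (4.1) over the players and using (2.6) gives $I(B;h_t)\ge(q-o(1))\Lambda$. Finally, $I(B;h_t\mid x)\ge I(B;h_t)-I(B;x)$. ∎
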